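\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[boxruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Iup}{I_{\text{up}}}
\newcommand{\Idown}{I_{\text{down}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Convergence Proof for the\\ Planning-ahead SMO Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planning-ahead SMO is a variant of sequential minimal optimization (SMO)
for support vector machine training, due to Glasmachers. Its original
convergence proof combines a topological argument with the convergence
theorem for standard SMO. We give a short, self-contained proof that needs
neither. The main observation is that, modulo the regularization
parameter, a step clipped at the box boundary merely adds one variable to
another. Such steps can therefore reach only finitely many points. The
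rest is concavity and a direct computation of the planned gain.
\end{abstract}

\section{Introduction}

A support vector machine classifier is obtained from a concave quadratic
program. Its data are a label vector $y \in \{\pm1\}^\ell$, a symmetric
positive semi-definite kernel matrix $K \in \R^{\ell\times\ell}$, and a
constant $C>0$. With $L_n=\min\{0,y_nC\}$ and $U_n=\max\{0,y_nC\}$ the
program reads
\begin{align}
  \text{maximize} \quad & f(\alpha) = y^T\alpha - \frac12\,\alpha^T K\alpha
     \label{eq:QP}\\
  \text{s.t.} \quad & \sum_{n=1}^{\ell}\alpha_n = 0
     \quad\text{and}\quad L_n \le \alpha_n \le U_n
     \enspace\text{for } 1 \le n \le \ell \enspace. \notag
\end{align}
Let $f^*$ be its optimal value. We assume that both labels occur, since
otherwise $0$ is the only feasible point.

Glasmachers~\cite{glasmachers} introduced the planning-ahead SMO (PA-SMO)
algorithm for this problem. His main theorem (Theorem~2 there) says that
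the algorithm either stops at an optimum or produces objective values
tending to~$f^*$. We prove it from three elementary lemmas, for every
feasible starting point and without any regularity assumption on~$K$. No
result from the literature is used in the proof.

\section{The SMO Algorithm} \label{sec:smo}

For a feasible point $\alpha$ we write $G=\nabla f(\alpha)$,
$\Iup=\{n \mid \alpha_n<U_n\}$, and $\Idown=\{n \mid \alpha_n>L_n\}$. Both
sets are non-empty because $\sum_n L_n<0<\sum_n U_n$. The SMO
algorithm~\cite{platt} stops as soon as the gap
\[
  \psi(\alpha) = \max_{n\in\Iup} G_n - \min_{n\in\Idown} G_n
\]
is at most a given accuracy $\varepsilon\ge0$. Until then it selects a
working set $B=(i,j)$, $i\ne j$, and moves along $v_B=e_i-e_j$. With
$l_B=G_i-G_j$ and $Q_B=v_B^TKv_B \ge 0$, a step of size $\mu$ has the gain
\begin{equation} \label{eq:line}
  f(\alpha+\mu v_B)-f(\alpha) = l_B\,\mu-\frac12\,Q_B\,\mu^2 \enspace.
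\end{equation}
The \emph{SMO step} maximizes~\eqref{eq:line} over all feasible~$\mu$, and
$g_B(\alpha)\ge0$ denotes its gain. Ignoring the box leads to the Newton
step and its gain,
\[
  \mu^*=\frac{l_B}{Q_B} \qquad\text{and}\qquad
  \tilde g_B(\alpha)=\frac{l_B^2}{2\,Q_B}\enspace.
\]
For $Q_B=0$ both are understood to be infinite if $l_B\neq0$, and zero if
$l_B=0$. If the Newton step is feasible then it is the SMO step, which is
called \emph{free}. Otherwise the SMO step is \emph{clipped}, and it leaves
$\alpha_i$ or $\alpha_j$ at a bound.

For $\psi(\alpha)>0$ the second order rule of Fan et al.~\cite{fan} selects
the working set $W(\alpha)=(i,j)$ with
\begin{equation} \label{eq:wss}
\begin{aligned}
  i &\in \arg\max\,\{\,G_n \mid n\in\Iup\,\} \enspace,\\
  j &\in \arg\max\,\{\,\tilde g_{(i,n)}(\alpha) \mid n\in\Idown,\ G_n<G_i\,\}
  \enspace.
\end{aligned}
\end{equation}
Ties may be broken arbitrarily. We abbreviate
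$\tilde g_W(\alpha)=\tilde g_{W(\alpha)}(\alpha)$. On this working set the
slope $l_B$ is positive and small positive steps are feasible. Hence the
SMO step on $W(\alpha)$ strictly increases~$f$.

\section{Earlier Convergence Proofs} \label{sec:earlier}

The obstacle in the analysis of SMO is that a clipped step may gain
arbitrarily little, even far from the optimum. The classical proofs by
Lin~\cite{lin}, Keerthi and Gilbert~\cite{keerthi}, Takahashi and
Nishi~\cite{takahashi}, and Chen et al.~\cite{chen} overcome it by tracking
the working sets near a limit point. Fan et al.~\cite{fan} reduce
rule~\eqref{eq:wss} to the setting of~\cite{chen}.

The proof for PA-SMO in~\cite{glasmachers} has two branches. If there are
finitely many planning steps, it cites~\cite{fan}. If there are infinitely
many, it combines a bound on the gain of a double step with compactness and
the lower semi-continuity of the gap.

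The simplest proof for standard SMO known to us is due to L\'opez and
Dorronsoro~\cite{lopez}. We describe it following its adaptations by
Torres-Barr\'an et al.~\cite{torres} and by Klopfenstein and
Vaiter~\cite{klopfenstein}. First, a free step gains at least a constant
times~$\psi^2$. Second, clipped steps cannot go on forever. For this one
shows that the number of variables at a bound stabilizes, and then examines
the clipped updates that remain possible. (Lacoste-Julien and
Jaggi~\cite{lacoste} count the swap steps of the pairwise Frank--Wolfe
method in a similar way.) Third, one extracts a convergent subsequence and
shows by a semi-continuity argument that its limit is optimal.

We owe our overall plan and the first of these steps to~\cite{lopez}. We
replace the case analysis of the second step by a single congruence
(Lemma~\ref{lemma:clipped}), an argument we have not seen elsewhere. We
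replace the third step by a concavity inequality (Lemma~\ref{lemma:gap}) of
a type familiar from the study of duality gaps~\cite{hush,list}. Runs with
finitely and with infinitely many planning steps are then treated together.

\section{Planning Ahead} \label{sec:planning}

We recall the method of~\cite{glasmachers}. Let $B$ be the working set
selected at $\alpha$, and let $B'$ be the working set of the preceding
iteration. Put
\[
  w_1=l_B,\quad w_2=l_{B'},\quad Q_{11}=Q_B,\quad Q_{22}=Q_{B'},\quad
  Q_{12}=v_B^TKv_{B'}\enspace,
\]
with both slopes taken at $\alpha$, and $\det(Q)=Q_{11}Q_{22}-Q_{12}^2$.
The \emph{planning step} moves along $v_B$ with step size
\begin{equation} \label{eq:planning}
  \mu=\frac{Q_{22}w_1-Q_{12}w_2}{\det(Q)}\enspace,
\end{equation}
in anticipation of a subsequent Newton step on~$B'$. We call the plan
\emph{admissible} if~\eqref{eq:planning} is defined, that is, $\det(Q)>0$,
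and neither of these two steps runs into the box boundary.
Algorithm~\ref{algo:pasmo} states the complete method.%
\footnote{Two misprints in~\cite{glasmachers} are corrected here. The
condition $G_n<G_i$ belongs to the rule adopted there from~\cite{fan}, but
is missing from the displayed formula; without it a step of length zero
could be repeated forever. Also, the listings interchange the two branches
of the outer test in the working set selection. We follow the text and the
proof of Lemma~3 of~\cite{glasmachers}, where the special selection comes
after a planning step.}

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwIn{feasible point $\alpha^{(0)}$, accuracy $\varepsilon\ge0$,
        $\eta\in(0,1)$}
  \For{$t=1,2,\dots$}{
    $\alpha\leftarrow\alpha^{(t-1)}$; stop if $\psi(\alpha)\le\varepsilon$\;
    \uIf{$t=1$ or step $t-1$ was an SMO step}{
      $B^{(t)}\leftarrow W(\alpha)$\;
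    }
    \uElseIf{the planning step $t-1$ had $|\mu/\mu^*-1|\le\eta$}{
      let $B^{(t)}$ maximize $\tilde g_B(\alpha)$ among $B^{(t-2)}$ and
      $W(\alpha)$\;
    }
    \Else{
      let $B^{(t)}$ maximize $g_B(\alpha)$ among $B^{(t-2)}$ and all $(i,n)$
      with $i$ from~\eqref{eq:wss} and $n\in\Idown\setminus\{i\}$\;
    }
    \eIf{step $t-1$ was a free SMO step and the plan for $B=B^{(t)}$,
         $B'=B^{(t-1)}$ is admissible}{
      obtain $\alpha^{(t)}$ by the planning step~\eqref{eq:planning}\;
    }{
      obtain $\alpha^{(t)}$ by the SMO step on $B^{(t)}$\;
    }
  }
  \caption{The PA-SMO Algorithm of \cite{glasmachers}}
  \label{algo:pasmo}
\end{algorithm}

Note that a planning step from $\alpha$ always uses the working set
$W(\alpha)$, and that the step after it is an SMO step. Together they form
a \emph{double step}.

\section{Convergence of the Method} \label{sec:convergence}

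We begin with the clipped steps.

\begin{lemma} \label{lemma:clipped}
Only finitely many points can be reached from a feasible point $\beta$ by
sequences of clipped steps.
\end{lemma}
\begin{proof}
A clipped step on $(i,j)$ preserves $\alpha_i+\alpha_j$ and leaves one of
the two variables in $\{0,\pm C\}$. Modulo $C$ it therefore replaces
$(\alpha_i,\alpha_j)$ by $(0,\alpha_i+\alpha_j)$ or by
$(\alpha_i+\alpha_j,0)$. By induction, every reachable point satisfies
\[
  \alpha_n \equiv \sum_{m\in S_n}\beta_m \pmod C
  \qquad\text{for } 1\le n\le\ell
\]
with pairwise disjoint sets $S_n\subseteq\{1,\dots,\ell\}$: initially
$S_n=\{n\}$, and each step empties one of $S_i$, $S_j$ into the other. So
only finitely many residues occur, and each has at most two representatives
in $[L_n,U_n]$.
\end{proof}

Next we show that a point with a small Newton gain is nearly optimal. Fix
$\sigma>0$ with $Q_B\le\sigma$ for all working sets~$B$.

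\begin{lemma} \label{lemma:gap}
Let $\alpha$ be feasible. If $\psi(\alpha)\le0$ then $\alpha$ is optimal.
Otherwise
\[
  f^*-f(\alpha) \;\le\; \ell C\,\psi(\alpha)
  \;\le\; \ell C\sqrt{2\sigma\,\tilde g_W(\alpha)} \enspace.
\]
\end{lemma}
\begin{proof}
Let $\alpha+d$ be optimal and let $i$ maximize $G_n$ over $\Iup$. Concavity
and $\sum_n d_n=0$ give
\[
  f^*-f(\alpha)\le G^Td=\sum_{n=1}^{\ell}(G_n-G_i)\,d_n\enspace.
\]
A term with $d_n>0$ has $n\in\Iup$ and is at most $0$. A term with $d_n<0$
has $n\in\Idown$ and is at most $C\max\{\psi(\alpha),0\}$, since
$|d_n|\le C$. This proves all but the last inequality. For $\psi(\alpha)>0$
a minimizer of $G_n$ over $\Idown$ is a candidate for $j$
in~\eqref{eq:wss}, so $\tilde g_W(\alpha)\ge\psi(\alpha)^2/(2\sigma)$.
\end{proof}

The first bound of the following lemma is due to
Glasmachers~\cite[Lemma~3]{glasmachers}. We derive it from the fact that the
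slope vanishes after a free step, which is exploited in the same way for
conjugate SMO in~\cite{torres}. The computation also yields the second
bound, which we need because a planning step can decrease~$f$.

\begin{lemma} \label{lemma:double}
A double step from $\alpha$ gains at least $(1-\eta^2)\,\tilde g_W(\alpha)$.
Its planning step alone gains at least $-R\,\tilde g_W(\alpha)$, where
$R\ge0$ depends only on~$K$.
\end{lemma}
\begin{proof}
Admissibility implies $Q_{11},Q_{22}>0$. Write
$\tilde g=\tilde g_W(\alpha)=w_1^2/(2Q_{11})$. The point $\alpha$ results
from a free step on $B'$, so $w_2=0$ and~\eqref{eq:planning} becomes
\[
  \mu=r\mu^* \qquad\text{with}\qquad
  r=\frac{Q_{11}Q_{22}}{\det(Q)}\ge1\enspace.
\]
By~\eqref{eq:line} the planning step gains $r(2-r)\,\tilde g$. Since $r$ is
determined by the pair $(B,B')$, it takes finitely many values. This proves
the second claim.

If $|r-1|\le\eta$ then $r(2-r)\ge1-\eta^2$, and the following SMO step has
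non-negative gain. Otherwise the algorithm selects by exact gain, with $B'$
among the candidates. After the planning step the slope along $v_{B'}$ is
$-Q_{12}\mu$, and the Newton step on $B'$ is feasible. Thus the SMO step
gains at least
\[
  \frac{(Q_{12}\mu)^2}{2\,Q_{22}}
  = r^2\,\frac{Q_{12}^2}{Q_{11}Q_{22}}\,\tilde g
  = r(r-1)\,\tilde g\enspace,
\]
and the two gains add up to at least $r\tilde g\ge\tilde g$.
\end{proof}

\begin{theorem}[Glasmachers] \label{theorem:main}
Run PA-SMO with $\varepsilon=0$ from any feasible point $\alpha^{(0)}$.
Either it stops after finitely many iterations at an optimum of
problem~\eqref{eq:QP}, or its iterates satisfy
$\lim_{t\to\infty}f(\alpha^{(t)})=f^*$.
\end{theorem}
\begin{proof}
If the algorithm stops, its last point is optimal by Lemma~\ref{lemma:gap}.
Otherwise we cut the run into consecutive \emph{rounds}. A round starting at
$\alpha$ is a clipped step on $W(\alpha)$, a free step on $W(\alpha)$, or a
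double step. Every round has positive gain, and a round of the last two
kinds gains at least $(1-\eta^2)\,\tilde g_W(\alpha)$ by the definition of
$\tilde g_W$ and Lemma~\ref{lemma:double}. Hence the values of $f$ at the
starting points of the rounds increase strictly to a limit $\bar f\le f^*$,
and the gains of the rounds tend to zero.

In particular, the starting points are distinct. By
Lemma~\ref{lemma:clipped}, infinitely many rounds must then be free steps or
double steps. Along their starting points we have $\tilde g_W(\alpha)\to0$,
so Lemma~\ref{lemma:gap} gives $\bar f=f^*$.

Every remaining iterate lies in the middle of a double step from some
starting point~$\alpha$. By Lemma~\ref{lemma:double} its value is between
$f(\alpha)-R\,\tilde g_W(\alpha)$ and $f^*$. Therefore the whole sequence of
values tends to~$f^*$.
\end{proof}

The last paragraph of the proof deals with a point that is left implicit
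in~\cite{glasmachers}, where the convergence criterion is stated for monotone
sequences. The argument also shows that PA-SMO stops for every
$\varepsilon>0$. Indeed, in an infinite run $\tilde g_W$ tends to zero along
a subsequence, and by Lemma~\ref{lemma:gap} so does~$\psi$.

\section{Conclusion}

The convergence of PA-SMO rests on three facts. Clipped steps are confined
to a finite set, all other rounds achieve a fixed share of the Newton gain,
and the Newton gain controls the distance to the optimal value. Each has a
proof of a few lines, and no limit points, semi-continuity, or earlier
convergence theorems are involved. A run without planning steps is a special
case, so the same argument proves the convergence of standard second order
SMO.

\end{document}
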